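\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Powerful Confounder Adjustment in Omics Association Studies from Positivity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} Tests of association between omics features and a covariate must account for confounders. The usual guarantees rely on a correct model, either for the covariate or for the features. This study shows that false discovery rate (FDR) control with high power requires neither, and that the confounders need not be measured. For bounded i.i.d.\ data we assume only positivity: the confounders leave some variance of the covariate unexplained. We construct a procedure that controls the FDR in finite samples for any number of confounders, acting in any way, and for any dependence among the features. Suppose that $m_1$ of the $m$ features have continuously distributed effects of order $a$ and that there are $n$ samples. Whatever the confounding, the power tends to one if $m_1a^2\to\infty$ and $na^2/\log(2m/m_1)\to\infty$. The second condition is the familiar cost of multiplicity, and we prove that the first cannot be weakened. For dense effects of order $n^{-1/2}$ in a linear model with $m\gg n$, the procedure matches the power of an oracle that observes the confounders and thresholds adjusted and marginal statistics. In that regime no single hypothesis can be tested with power above its level.

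\smallskip
\noindent\textbf{Keywords:} Conditional Independence Testing, False Discovery Rate, Multiple Testing, Positivity, Unmeasured Confounding.

\section{Introduction}

An omics study measures many features on comparatively few subjects and asks which features depend on a covariate such as disease status. Age, batch and cell composition can influence both sides of this comparison. Some of these confounders are recorded, others are not, and the way they act is rarely known.

The standard remedy is to regress each feature on the covariate and the recorded confounders and to apply the procedure of Benjamini and Hochberg (1995). Yi et al.\ (2021) recovered part of the power lost to this adjustment by also thresholding the unadjusted statistic. Roy, Chen and Zhang (2022) extended that two-dimensional (2d) rule with the aim of leaving the distribution of the features unspecified. Like the conditional randomization test (Cand\`es et al., 2018), their 2dFDR+ procedure moves the modeling burden to the covariate. Its main guarantee is asymptotic. It assumes that all confounders are observed, that the law of the covariate given the confounders is known, and that the features are conditionally independent. Some such knowledge appears unavoidable, because a conditional independence test that is valid without a model has no power (Shah and Peters, 2020).

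In this work we show that this obstacle disappears when many features share one covariate. Our assumption is positivity, which says that the covariate is not almost a function of the confounders. The results are as follows.
\begin{enumerate}
\item We control the FDR, and the false discovery proportion (FDP) with high probability, for every $n$ and $m$. The confounders may be unobserved, infinite in number and nonlinear in effect (Theorem~\ref{t1}).
\item With no restriction on the confounding or the dependence, the procedure finds almost all signals once $m_1a^2$ and $na^2/\log(2m/m_1)$ are large. The bound is explicit and uses neither sparsity nor negative controls (Theorem~\ref{t2}).
\item Under a condition on the spectrum of the feature covariance, our FDP bound is consistent even for effects as small as their standard errors (Theorem~\ref{t3}). In a linear model the procedure then matches 2d rules that observe all confounders (Corollary~\ref{c1}).
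\item If $m_1a^2$ stays bounded, positivity is not enough, even when every confounder is observed (Theorem~\ref{t4}).
\end{enumerate}
The reason is simple. A confounder can explain away any one weak association. Many weak associations together, however, predict the covariate almost perfectly, and a confounder that explained all of them would violate positivity.

Two lines of research are closest to ours. The first estimates latent confounders (Leek and Storey, 2007; Gagnon-Bartsch and Speed, 2012). Wang et al.\ (2017) obtain asymptotic oracle power in a linear model with finitely many factors, identified through negative controls or sparsity. Zhou et al.\ (2024) identify effects from conditionally independent outcomes. The validity of these methods depends on their models. We borrow their surrogate variables, but only to gain power.

The second line is sensitivity analysis. Fogarty and Small (2016) exploit the fact that one confounder cannot be least favorable for all outcomes. Lin and Fogarty (2025) bound the FDP under a sensitivity model and observe that statements about a fraction of the hypotheses are more robust than statements about one. D'Amour et al.\ (2021, Theorem 1) and Zheng et al.\ (2022, Corollary 1.1) bound the total imbalance or bias by a leading population eigenvalue. Our Example~\ref{ex} and inequality (\ref{bias}) are variants of their bounds. When $m\gg n$, substituting the sample eigenvalue leaves a bias allowance as large as the standard error, so these bounds do not by themselves give item 3. We are not aware of earlier results of the kind in items 2 and 3 for a procedure that is valid under positivity alone.

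Section~\ref{s2} states the problem and Section~\ref{s3} describes the procedure. Section~\ref{s4} gives its guarantees, Section~\ref{s5} gives the lower bound, and Section~\ref{s6} concludes. All proofs are in the appendix.

\section{Problem Statement and Positivity}\label{s2}

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be i.i.d.\ copies of $(X,Y,Z)$. Here $X\in[0,1]$ is the covariate, $Y\in[-1,1]^m$ is the vector of features, and the confounder $Z$ is an arbitrary random element. We write $Y_j$ for the $j$th feature and $Y_{ij}$ for its value in sample $i$. We observe $X_i$, $Y_i$ and $W_i$, where $W\in[-1,1]^d$ is a function of $Z$. The case $d=0$, in which no confounder is recorded, is allowed. The hypotheses are
\[
H_{0,j}:\ Y_j\perp\!\!\!\perp X\mid Z,\qquad 1\le j\le m.
\]
A true null remains true when $X$ or $Y_j$ is transformed, so boundedness can always be enforced without affecting validity. Let $\cM_0$ and $\cM_1$ index the true and false nulls, and let $m_1=|\cM_1|$. For a set $R$ of features put
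\[
\FDP(R)=\frac{|R\cap\cM_0|}{1\vee|R|},\qquad \TP(R)=|R\cap\cM_1|.
\]

\begin{assumption}[Positivity]\label{a1}
$\eta_0:=\E[\var(X\mid Z)]\ge\eta$ for a given $\eta\in(0,1/4]$.
\end{assumption}

If $\eta_0=0$, then $X$ is a function of $Z$ and every null is true. For binary $X$ the assumption is weaker than strict overlap, since the propensity score may equal zero or one for most subjects. Put $\xi=X-\E[X\mid Z]$. We use only the relations
\begin{equation}\label{orth}
|\xi|\le1,\quad \E\xi=0,\quad \E[\xi W]=0,\quad \E[\xi X]=\E\xi^2=\eta_0,\quad \E[\xi Y_j]=0\ \ (j\in\cM_0).
\end{equation}

\begin{example}\label{ex}
Suppose that the observed variables satisfy $Y_j=\alpha_jX+\epsilon_j$, where the $\epsilon_j$ are centered and uncorrelated with variance at most one. Suppose that some hidden $Z$ makes all features in a set $S$ null, although $\alpha_j\ne0$ on $S$. The predictor $\widehat X=\sum_S\alpha_jY_j/\sum_S\alpha_j^2$ has mean squared error at most $1/\sum_S\alpha_j^2$. By (\ref{orth}), $\eta_0=\E[\xi(X-\widehat X)]$, and the Cauchy--Schwarz inequality gives $\sum_S\alpha_j^2\le1/\eta$. Thus at most $n/\eta$ associations of size $n^{-1/2}$ can be spurious, whatever $Z$ is. If there are many more such associations, nearly all are real.
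\end{example}

The example uses the population coefficients and the noise structure. A procedure must reach the same conclusion while knowing neither.

\section{Procedure}\label{s3}

Fix the FDR level $q\in(0,1)$ and a number $\delta\in(0,q/2)$. We construct two FDP bounds that are simultaneous over rejection sets, in the sense of Goeman and Solari (2011).

\subsection{Bounding the false discovery proportion}

If $\xi_1,\dots,\xi_n$ were known, weighting the samples by them would bring every null feature close to zero. Positivity confines the suitably normalized weights to
\[
\mathcal U=\Big\{u\in\mathbb R^n:\ \frac1n\sum_{i}u_iX_i=1,\quad \frac1n\sum_iu_i^2\le\frac8\eta\Big\}.
\]
We therefore count how many features in $R$ can be explained away by a single weight vector:
\[
N(R,h)=\max_{u\in\mathcal U}\#\Big\{j\in R:\Big|\frac1n\sum_iu_iY_{ij}\Big|\le h\Big\},
\]
with $N=0$ if $\mathcal U$ is empty. For nonempty $R$, the first bound is
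\begin{equation}\label{U1}
U_1(R)=\frac1{|R|}\inf_{0<h<1}\Big\{N(R,h)+\frac{5m}{\delta}e^{-n\eta h^2/20}\Big\}.
\end{equation}

\subsection{A sharper bound for weak effects}

The bound $U_1$ cannot resolve effects below $(n\eta)^{-1/2}$. The second bound removes this loss. Fix $\theta\in(0,1/4)$ and put $k=\lfloor\theta n\rfloor$. Split the samples into folds $I_0,I_1,I_2$ of size $k$ and a main fold $I_3$.

\medskip\noindent\textbf{Step 1: Surrogate variables.} On $I_0$, regress $Y$ on $(X,W,1)$ and let $\widehat\Sigma$ be the average outer product of the residuals. Let the columns of $V\in\mathbb R^{m\times r}$ be its orthonormal eigenvectors with eigenvalue at least $\theta m$. Then $r\le1/\theta$. Define
\[
F=V^\top Y/\sqrt m,\qquad D=(X,F^\top,W^\top,1)^\top,\qquad c_w=(1,w^\top,0^\top,0)^\top.
\]
The surrogates may absorb part of the effect of $X$. The vector $w\in\mathbb R^r$ represents the unknown correction for this, and it ranges over $\cW=\{w\in k^{-1}\mathbb Z^r:|w|_\infty\le\eta^{-1/2}\}$.

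\medskip\noindent\textbf{Step 2: Candidate sets.} On $I_3$, regress $Y_j$ on $D$ to obtain coefficients $\check B_j$ and a residual root mean square $\check s_j$. Let $\check\alpha^M_j$ be the slope of $Y_j$ on $(X,1)$. The family $\cR$ consists of the 2d rejection sets
\[
R(w,t_1,t_2)=\{j:\ |\check\alpha_j^M|\ge t_1\check s_j,\ \ |c_w^\top\check B_j|\ge t_2\check s_j\},\qquad w\in\cW,\quad t_1,t_2\in\{0,1/k,\dots,1\}.
\]

\noindent\textbf{Step 3: Bounding the remaining bias.} On each fold $I_l$, $l=1,2$, separately regress $Y_j$ on $D$. Denote the residuals by $\hat e_{ij}$ and put $\widehat M_l=k^{-1}\sum_{i\in I_l}D_iD_i^\top$. Define
\[
\widehat G_R=\max_{|g_i|\le1}\ \frac1{k^2}\sum_{i\in I_1}\sum_{i'\in I_2}g_ig_{i'}\ \frac1{|R|}\sum_{j\in R}\hat e_{ij}\hat e_{i'j}.
\]
As in Chen and Qin (2010), only products of distinct samples appear. This allows $\widehat G_R$ to be much smaller than $1/k$.

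\medskip\noindent\textbf{Step 4: Counting effects near zero.} Let $\widehat B_j$ be the coefficients from $I_1$, and let $\hat v_j(w)=k^{-1}\sum_{i\in I_1}(c_w^\top\widehat M_1^{-1}D_i)^2\hat e_{ij}^2$. Following the Fourier method of Jin (2008), put
\[
\widehat K_R(w,h)=\frac1{|R|}\sum_{j\in R}\int_{-1}^1(1-|s|)\cos\Big(\frac{s\,c_w^\top\widehat B_j}{h}\Big)\exp\Big(\frac{s^2\hat v_j(w)}{2kh^2}\Big)ds.
\]
With $\ell=1+\log(k|\cW||\cR|/\delta)$, the second bound for nonempty $R\in\cR$ is
\begin{equation}\label{U2}
U_2(R)=1\wedge\min_{h\in\{1/k,\dots,1\}}\Big\{\max_{w\in\cW}\widehat K_R(w,h)_++\frac{\widehat G_R^{1/2}}{\eta h}+\frac{C_0\,\ell}{k^{1/6}}\exp\Big(\frac{C_0}{kh^2}\Big)\Big\}.
\end{equation}
The constant $C_0$ is supplied by Theorem~\ref{t1}. We set $U_2(R)=1$ if $k=0$, if $R\notin\cR$, or if $\widehat M_1$ or $\widehat M_2$ has an eigenvalue below $\theta^2$.

\subsection{Finding the optimal rejection set}

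Let $U=U_1\wedge U_2$ and $U(\emptyset)=0$. We reject a set with the largest guaranteed number of true discoveries:
\[
\widehat R\in\mathop{\mathrm{arg\,max}}_{R:\ U(R)\le q-2\delta}\ |R|\{1-U(R)\}.
\]

\begin{remark}\label{r1}
We do not have an efficient algorithm for $U_1$. The version that uses only $U_2$ runs in polynomial time for fixed $\theta$ and $\eta$ if $\widehat G_R$ is replaced by its semidefinite relaxation, which lies between $\widehat G_R$ and $2\widehat G_R$ (Alon and Naor, 2006). Theorems~\ref{t1} and~\ref{t3} and Corollary~\ref{c1} hold for that version with the same proofs.
\end{remark}

\section{FDR Control and Power Analysis}\label{s4}

We begin with validity, which needs no assumption beyond positivity.

\begin{theorem}\label{t1}
There is a constant $C_0$, depending only on $(d,\theta,\eta)$, such that for all $n$ and $m$ and every law satisfying Assumption~\ref{a1},
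\[
\bP\{\FDP(R)\le U(R)\text{ for all }R\}\ge1-2\delta.
\]
Consequently $\bP\{\FDP(\widehat R)>q-2\delta\}\le2\delta$ and $\E[\FDP(\widehat R)]\le q$.
\end{theorem}

To study power we specify how the signals enter, while leaving the confounding free.

\begin{assumption}\label{a2}
$Y_j=\alpha_jX+Y_j^0$, where $|Y_j^0|\le1/2$ and $Y_j^0\perp\!\!\!\perp X\mid Z$ for each $j$. The effects vanish outside a fixed nonempty set $\cM_1$. On $\cM_1$ they equal $\alpha_j=a\zeta_j$ with $0<a\le1$. The $\zeta_j$ are i.i.d.\ from a fixed atomless law on $[-1/2,1/2]$ and independent of $(X_i,Y_i^0,Z_i)_{i\le n}$.
\end{assumption}

The effects are drawn once for the whole study, and Theorem~\ref{t1} applies conditionally on them. Continuous effects drawn independently of the confounding are also used in the simulations of Roy et al.\ (2022), and in the work of Janzing and Sch\"olkopf (2018) on detecting confounding. Appendix~\ref{A1} shows why a condition of this kind is needed. Write $Q(x)=\sup_y\bP(|\zeta_j-y|\le x)$, so that $Q(x)\to0$ as $x\to0$.

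\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $n$, $m$ and $x\in(0,1)$,
\[
\frac{\E[\TP(\widehat R)]}{m_1}\ge1-2\delta-\frac1{q-2\delta}\Big\{Q(2x)+\frac{6}{x\sqrt{\eta\,m_1a^2}}+\frac{5m}{\delta m_1}e^{-\eta x^2na^2/20}\Big\}.
\]
In particular, suppose that
\begin{equation}\label{cond}
m_1a^2\to\infty\qquad\text{and}\qquad \frac{na^2}{\log(2m/m_1)}\to\infty.
\end{equation}
If $\delta\to0$ slowly enough, the power tends to one uniformly over all laws of $(X,Y^0,Z)$ permitted by the two assumptions.
\end{theorem}

The second condition in (\ref{cond}) compares $a$ with the usual scale for multiple testing with Gaussian statistics, which is present without any confounding (Arias-Castro and Chen, 2017). Arbitrary unmeasured confounding thus adds only the first condition.

When the effects are comparable to their standard errors, even an oracle misses many signals, and constant factors matter. We treat this regime under a spectral condition. Let $\Sigma$ be the covariance matrix of the residual of $Y^0$ after linear projection on $(X,W,1)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Limits are taken as $n\to\infty$, and anything not declared fixed may vary with $n$.

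\begin{assumption}\label{a3}
The law of $(X,W)$ is fixed and has nonsingular covariance. For a fixed $r_0\ge0$, the first $r_0$ eigenvalues of $\Sigma/m$ are bounded away from zero. With $\Lambda=1\vee\lambda_{r_0+1}$, we have $m_1a^2/\Lambda\to\infty$ and $\liminf na^2>0$.
\end{assumption}

The assumption does not bound the number of confounders. In the next two results $\eta$ and $q$ are fixed and $\delta=\theta$. We say that events $\mathcal E$ hold \emph{asymptotically} if $\lim_{\theta\to0}\liminf_{n\to\infty}\bP(\mathcal E)=1$. By a diagonal argument, their probability then tends to one along some sequence $\theta_n\to0$.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, for every $x>0$ and $q'<q$ the following hold asymptotically:
\begin{enumerate}
\item[(i)] $|U(R)-\FDP(R)|\le x$ for every $R\in\cR$ with $|R|\ge xm_1$;
\item[(ii)] $\TP(\widehat R)\ge\TP(R)-xm_1$ for every $R\in\cR$ with $\FDP(R)\le q'$.
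\end{enumerate}
\end{theorem}

Thus the procedure does as well as an analyst who chooses among the candidates knowing which hypotheses are true. We next compare it with an analyst who observes the confounders. Let $Z=(W,H)$, where $H\in\mathbb R^{r_0}$ is bounded and hidden, and let $(X,Z)$ have a fixed law with nonsingular covariance. Consider
\begin{equation}\label{lin}
Y_j=\mu_j+\alpha_jX+\beta_j^\top W+\gamma_j^\top H+\epsilon_j.
\end{equation}
Here $\epsilon$ is centered and independent of $(X,Z)$. The variances $\sigma_j^2=\var(\epsilon_j)$ and the eigenvalues of $m^{-1}\sum_j\gamma_j\gamma_j^\top$ are bounded away from zero. The oracle uses all $n$ samples to compute the coefficients $\hat\alpha_j^M$ and $\hat\alpha_j^C$ of $X$ in the regressions on $(X,1)$ and on $(X,Z,1)$. It rejects
\[
R^o=\{j:\ \sqrt n\,|\hat\alpha_j^M|\ge t_1\sigma_j,\ \ \sqrt n\,|\hat\alpha_j^C|\ge t_2\sigma_j\}.
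\]
This is the rejection region of 2dFDR+ with linear-model statistics. The choice $t_1=0$ gives the conventional adjusted analysis.

\begin{corollary}\label{c1}
Let Assumptions~\ref{a1} and~\ref{a2} and model (\ref{lin}) hold with $a\asymp n^{-1/2}$, $m_1\asymp m$ and $\|\cov(\epsilon)\|_{\rm op}=o(m/n)$. Let $t_1,t_2\ge0$ be any fixed cut-offs such that $\bP\{\FDP(R^o)\le q'\}\to1$ for some $q'<q$. Then for every $x>0$, asymptotically,
\[
\TP(\widehat R)\ge\TP(R^o)-xm_1.
\]
\end{corollary}

\begin{remark}
For uncorrelated errors the condition on $\cov(\epsilon)$ reads $m/n\to\infty$. None of the limiting power statements depends on $\eta$. One may therefore let $\eta\to0$ slowly, which keeps them intact and eventually covers every fixed $\eta_0>0$.
\end{remark}

\section{Limits of Positivity}\label{s5}

We now show that the first condition in (\ref{cond}) is needed. Consider $Y_j=\alpha_jX+f_j(Z)+\epsilon_j\in[-1,1]$, where the $\alpha_j$ and $f_j$ are fixed and $Z$ is a Euclidean vector with an atomless law. Let the $\epsilon_j$ be i.i.d.\ and independent of $(X,Z)$, with a density $p$ such that $\sqrt p$ is absolutely continuous and $\mathcal I=4\int\{(\sqrt p)'\}^2<\infty$.

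\begin{theorem}\label{t4}
In this model, let $S$ be a set of features with
\[
\mathcal I\max_{j\in S}\alpha_j^2\le4\qquad\text{and}\qquad\mathcal I\sum_{j\in S}\alpha_j^2<2\log(\eta_0/\eta).
\]
Any test of $\bigcap_{j\in S}H_{0,j}$ that has level $q$ under Assumption~\ref{a1} has power at most $q$. This holds even if the test observes $Z$ and all $m$ features.
\end{theorem}

Let $a\to0$ and first take $S$ to be all features. If $m_1a^2\le L$ and $\eta<\eta_0e^{-\mathcal IL/8}$, every procedure with FDR at most $q$ under Assumption~\ref{a1} rejects nothing with probability at least $1-q$. Hence $m_1a^2\to\infty$ is necessary for having power at every $\eta>0$. In the setting of Corollary~\ref{c1} with independent errors, this is exactly the condition $m/n\to\infty$.

Next take $S=\{j\}$ and any $\eta<\eta_0$. Eventually no individual hypothesis can be tested with power above its level, although the list as a whole can have a small FDP and oracle power.

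\section{Conclusion}\label{s6}

Positivity is useless for testing one weak association, but it suffices for discovering many. It can replace both the known covariate model of 2dFDR+ and the requirement that the confounders be observed. The dividing quantity is the total squared effect.

Our results establish what is possible and are not yet a practical tool. The bound $U_1$ is explicit but combinatorial. The constant in $U_2$ is determined by the proof but has not been evaluated, and the remainder decays slowly. We report no numerical study. The power results also assume additive effects on bounded features. A calibration suited to a few hundred samples remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 787--803.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11, 1983--2001.

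Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221, 644--654. Numbering follows arXiv:1711.02582.

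Fogarty, C. B. and Small, D. S. (2016). Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. \emph{J. Amer. Statist. Assoc.} 111, 1820--1830.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. \emph{Biostatistics} 13, 539--552.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26, 584--597.

Janzing, D. and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. \emph{J. Causal Inference} 6.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.

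Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.} 30, 1--50.

Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. \emph{PLoS Genet.} 3, e161.

Lin, M. and Fogarty, C. B. (2025). Simultaneous inference for false discovery proportions under sensitivity models for observational studies. arXiv:2512.06601.

Roy, A., Chen, J. and Zhang, X. (2022). A general framework for powerful confounder adjustment in omics association studies. arXiv:2205.11617.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45, 1863--1894.

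Yi, S., Zhang, X., Yang, L., Huang, J., Liu, Y., Wang, C., Schaid, D. J. and Chen, J. (2021). 2dFDR: a new approach to confounder adjustment substantially increases detection power in omics association studies. \emph{Genome Biol.} 22, 208.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

Zhou, Y., Tang, D., Kong, D. and Wang, L. (2024). Promises of parallel outcomes. \emph{Biometrika} 111, 537--550.
\par}

\appendix
\section{Appendix}

\subsection{Discussion of Assumption~\ref{a2}}\label{A1}

Theorem~\ref{t2} would fail if all nonzero effects could be equal. Let $X$ be Bernoulli$(1/2)$, let $H$ be independent of $X$ and uniform on $[-1/4,1/4]$, and let $Y_j=aX+H$ on $\cM_1$ with $a\le1/4$. If the confounder is $H$, these features are signals. If it is $H+aX$, they are all null, and $\E[\var(X\mid H+aX)]=(1-2a)/4\ge1/8$. The observed data have the same law in both cases. Assumption~\ref{a2} rules out such exact alignment between the effects and the confounding.

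\subsection{Technical details}

We first record three standard tools. The $\chi_i$ denote independent Rademacher signs.

\begin{lemma}\label{l1}
The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] (Bousquet, 2002.) Let $O_1,\dots,O_k$ be i.i.d., and let $f$ range over a separable class with $|f|\le b$ and $\E f^2\le v$. Put $S=\sup_fk^{-1}\sum_i\{f(O_i)-\E f\}$ and $t=\ell/k$. Then $S\le2\E S+C(\sqrt{vt}+bt)$ with probability at least $1-e^{-\ell}$.
\item[(b)] (Freedman, 1975.) Suppose that a martingale has increments bounded by $b$ and conditional variances summing to at most $v$. Then it moves by at most $C(\sqrt{v\ell}+b\ell)$ with probability at least $1-2e^{-\ell}$.
\item[(c)] (Symmetrization and contraction; Boucheron et al., 2013, Chapter 11.) For independent $O_i$ and a bounded class of functions, $\E\sup_f\sum_i\{f(O_i)-\E f(O_i)\}\le2\E\sup_f\sum_i\chi_if(O_i)$. For $L$-Lipschitz functions $\phi_i$ and a bounded set $T\subset\mathbb R^k$, $\E\sup_{y\in T}\sum_i\chi_i\phi_i(y_i)\le L\,\E\sup_{y\in T}\sum_i\chi_iy_i$.
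\end{enumerate}
\end{lemma}

To analyze $U_2$, condition on $I_0$ and $I_3$, so that the map defining $D$ and the family $\cR$ are fixed. Put $M=\E[DD^\top]$. When $M$ is invertible, define
\[
B_j=M^{-1}\E[DY_j],\qquad e_j=Y_j-D^\top B_j,\qquad \tau_j(w)=c_w^\top B_j.
\]
For a given nonempty $R$, equip $\mathbb R^R$ with the inner product $\langle x,y\rangle=|R|^{-1}\sum_{j\in R}x_jy_j$ and its norm $\|\cdot\|$. Write $\mathbf e=(e_j)_{j\in R}$. Its value in sample $i$ is $\mathbf e_i$, and $\hat{\mathbf e}_i$ is the corresponding vector of fitted residuals. The key quantities are
\[
\rho_R=\sup_{\|x\|\le1}\E|\langle x,\mathbf e\rangle|,\qquad K_R(w,h)=\frac1{|R|}\sum_{j\in R}K\Big(\frac{\tau_j(w)}h\Big).
\]
Here $K(y)=\int_{-1}^1(1-|s|)\cos(sy)\,ds=2(1-\cos y)/y^2$. This kernel is $1/3$-Lipschitz and satisfies $K(0)=1$ and $0\le K(y)\le1\wedge4y^{-2}$. Put $t=\ell/k$ and $\omega=1/(h\sqrt k)$. Unless stated otherwise, $C$ denotes constants that depend only on $(d,\theta,\eta)$. They do not depend on $C_0$.

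\begin{lemma}\label{l2}
Let $C_0$ be large enough and suppose that $C_0\ell<k^{1/6}$. There is an event of probability at least $1-\delta$ on which $\|\widehat M_l-M\|_{\rm op}\le\theta^2/4$ for $l=1,2$. If $\lambda_{\min}(M)\ge\theta^2/2$, then on this event we also have, for all $(R,w,h)$ appearing in (\ref{U2}),
\begin{align}
\rho_R^2&\le2\widehat G_R+Ct^{4/3},\label{low}\\
\widehat G_R&\le C(\rho_R+t)(\rho_R+k^{-1/2}),\label{up}\\
|\widehat K_R(w,h)-K_R(w,h)|&\le\rho_R/h+Ce^{C\omega^2}\ell/\sqrt k.\label{four}
\end{align}
\end{lemma}

\begin{proof}
Fix $(R,w,h)$ and write $\rho=\rho_R$. We use Lemma~\ref{l1}(a,b) a bounded number of times. Applying it with a constant multiple of $\ell$ changes only the constants and makes the total failure probability at most $e^{-\ell}$. A union bound over the $k|\cW||\cR|$ triples then gives the stated probability. The hypothesis gives $t\le k^{-1/2}/C_0$.

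\medskip\noindent\textbf{Step 1: Preliminary bounds.} Lemma~\ref{l1}(a), applied to each entry, gives $\|\widehat M_l-M\|_{\rm op}\le C\sqrt t\le\theta^2/4$. Assume from now on that $\lambda_{\min}(M)\ge\theta^2/2$. Then $M^{-1}$, $\widehat M_l^{-1}$, $B_j$, $e_j$, $\hat e_{ij}$ and $\rho$ are all bounded by $C$. In particular,
\begin{equation}\label{var}
\E\langle x,\mathbf e\rangle^2\le C\|x\|\,\E|\langle x,\mathbf e\rangle|\le C\rho\|x\|^2.
\end{equation}
For a function $f$ of one sample with $|f|\le1$, let $A_l(f)=k^{-1}\sum_{i\in I_l}f_i\mathbf e_i-\E[f\mathbf e]$. We have $\E\|A_l(f)\|\le C/\sqrt k$. Hence Lemma~\ref{l1}(a) and (\ref{var}) give, for any one vector $x$ independent of $I_l$,
\begin{equation}\label{mean}
\|A_l(f)\|\le C\sqrt t,\qquad|\langle x,A_l(f)\rangle|\le C\|x\|(\sqrt{\rho t}+t).
\end{equation}
If $f$ is a coordinate of $D$, then $\E[f\mathbf e]=0$. Within fold $I_l$,
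\begin{equation}\label{res}
\hat e_{ij}=e_{ij}-D_i^\top\widehat M_l^{-1}\frac1k\sum_{i'\in I_l}D_{i'}e_{i'j},
\end{equation}
and so $\max_i\|\hat{\mathbf e}_i-\mathbf e_i\|\le C\sqrt t$.

\medskip\noindent\textbf{Step 2: Proof of (\ref{low}).} Let the unit vector $x$ attain $\rho$, and let $g=\mathrm{sign}\langle x,\mathbf e\rangle$. Since $\langle x,\E[g\mathbf e]\rangle=\rho$ and $\|\E[g\mathbf e]\|\le\rho$, we have $\E[g\mathbf e]=\rho x$. By (\ref{res}),
\[
\frac1k\sum_{i\in I_l}g_i\hat{\mathbf e}_i=\rho x+\Delta_l.
\]
Here $\Delta_l$ is a linear combination, with coefficients bounded by $C$, of the vectors $A_l(f)$ in which $f$ is $g$ or a coordinate of $D$. Apply (\ref{mean}) first with $x$, and then, conditionally on $I_1$, with each $A_1(f)$ in place of $x$. This gives
\[
|\langle x,\Delta_l\rangle|\le C(\sqrt{\rho t}+t),\qquad|\langle\Delta_1,\Delta_2\rangle|\le C\sqrt t\,(\sqrt{\rho t}+t).
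\]
The definition of $\widehat G_R$ gives $\langle\rho x+\Delta_1,\rho x+\Delta_2\rangle\le\widehat G_R$. Therefore
\[
\rho^2\le\widehat G_R+C(\rho^{3/2}t^{1/2}+\rho t+\rho^{1/2}t+t^{3/2})\le\widehat G_R+\rho^2/2+Ct^{4/3},
\]
where the last step is Young's inequality.

\medskip\noindent\textbf{Step 3: Proof of (\ref{up}).} For any $|g_i|\le1$ we have $\sum_{I_l}g_i\hat{\mathbf e}_i=\sum_{I_l}\tilde g_i\mathbf e_i$, where $\tilde g$ is the residual of $g$ on $D$ within the fold and $|\tilde g_i|\le C$. Hence $\widehat G_R\le CS$, where
\[
S=\sup_{x\in\mathcal X}\frac1k\sum_{i\in I_1}|\langle x,\mathbf e_i\rangle|,\qquad\mathcal X=\Big\{\frac1k\sum_{i\in I_2}g_i\mathbf e_i:|g_i|\le1\Big\}.
\]
Put $\bar{\mathbf e}=k^{-1}\sum_{I_1}\chi_i\mathbf e_i$, so that $\E\|\bar{\mathbf e}\|\le C/\sqrt k$. By Lemma~\ref{l1}(a,c) and (\ref{var}), the radius of $\mathcal X$ is
\[
b=\sup_{\|y\|\le1}\frac1k\sum_{i\in I_2}|\langle y,\mathbf e_i\rangle|\le\rho+4\E\|\bar{\mathbf e}\|+C(\sqrt{\rho t}+t)\le C(\rho+k^{-1/2}).
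\]
Let $f(y)=\E|\langle y,\bar{\mathbf e}\rangle|$. Given $I_2$, the mean of $\sup_{x\in\mathcal X}\langle x,\bar{\mathbf e}\rangle$ equals $k^{-1}\sum_{I_2}f(\mathbf e_i)$. The same tools, applied conditionally on $I_2$, therefore give
\[
S\le\rho b+\frac4k\sum_{i\in I_2}f(\mathbf e_i)+Cb(\sqrt{\rho t}+t).
\]
Finally, $0\le f(\mathbf e)\le C/\sqrt k$ and $\E f(\mathbf e)\le\rho\,\E\|\bar{\mathbf e}\|\le C\rho/\sqrt k$. Lemma~\ref{l1}(a) bounds the middle term by $C(\rho+t)/\sqrt k$, and (\ref{up}) follows.

\medskip\noindent\textbf{Step 4: Proof of (\ref{four}).} Let $\kappa$ denote quantities of the form $Ce^{C\omega^2}$. Put $\psi_{ij}=(c_w^\top M^{-1}D_i)e_{ij}$, which is centered and bounded by $C$. Put also $v_j=\E\psi_{ij}^2$ and $S_j=k^{-1/2}\sum_{I_1}\psi_{ij}$. For $\widehat S_j=\sqrt k\{c_w^\top\widehat B_j-\tau_j(w)\}$ we have
\[
\widehat S_j-S_j=c_w^\top(\widehat M_1^{-1}-M^{-1})\,k^{-1/2}\sum_{i\in I_1}D_ie_{ij}.
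\]
By Step 1, the vector of these differences has norm at most $C\ell/\sqrt k$. Step 1 and Lemma~\ref{l1}(a), applied to the mean of the vectors $(\psi_{ij}^2)_{j\in R}$, also give $\|\hat v(w)-v\|\le C\sqrt t$. Define
\[
\phi_j(y,z)=\int_{-1}^1(1-|s|)\cos\{s\tau_j(w)/h+s\omega y\}\,e^{s^2\omega^2z/2}\,ds.
\]
For $0\le z\le C$, its partial derivatives up to order three are bounded by $\kappa$, and $|\partial_y\phi_j|\le\omega\kappa$. The statistic $\widehat K_R$ is the average of $\phi_j(\widehat S_j,\hat v_j(w))$ over $R$. It thus differs from $\Phi=|R|^{-1}\sum_R\phi_j(S_j,v_j)$ by at most $\kappa\ell/\sqrt k$.

If $S_j$ were $N(0,v_j)$, the mean of $\phi_j(S_j,v_j)$ would be exactly $K(\tau_j(w)/h)$. Replacing its $k$ summands one at a time by Gaussian variables, with a third-order Taylor expansion, gives $|\E\Phi-K_R|\le\kappa/\sqrt k$.

It remains to bound $\Phi-\E\Phi$. Expand $\Phi$ to first order in the contribution $k^{-1/2}\boldsymbol\psi_i$ of sample $i$, where $\boldsymbol\psi_i=(\psi_{ij})_{j\in R}$. The $i$th increment of the Doob martingale of $\Phi$ is then
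\[
k^{-1/2}\langle x_i,\boldsymbol\psi_i\rangle+O(\kappa/k).
\]
Here $x_i$ is the conditional mean, given the earlier samples, of $(\partial_y\phi_j(S_j-k^{-1/2}\psi_{ij},v_j))_{j\in R}$, and $\|x_i\|\le\omega\kappa$. The increments are bounded by $\kappa/\sqrt k$. By (\ref{var}), their conditional variances sum to at most $\kappa(\omega^2\rho+1/k)$. Lemma~\ref{l1}(b) gives
\[
|\Phi-\E\Phi|\le\kappa\omega\sqrt{\rho\ell}+\kappa\ell/\sqrt k\le\rho/h+\kappa^2\omega^2h\ell+\kappa\ell/\sqrt k.
\]
Since $\omega h=k^{-1/2}$, this proves (\ref{four}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We show that each bound fails with probability at most $\delta$.

\medskip\noindent\textbf{Step 1: The bound $U_1$.} Let $\mathcal A$ be the event that $n^{-1}\sum_i\xi_iX_i\ge\eta_0/2$ and $n^{-1}\sum_i\xi_i^2\le2\eta_0$. On $\mathcal A$, the weights $u_i^*=\xi_i/(n^{-1}\sum_{i'}\xi_{i'}X_{i'})$ belong to $\mathcal U$. Put $T_j=1\wedge|n^{-1}\sum_iu_i^*Y_{ij}|$ on $\mathcal A$, and $T_j=1$ otherwise.

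For $j\in\cM_0$, each of the four variables $\eta_0-\xi X$, $\xi^2-\eta_0$ and $\pm\xi Y_j$ is centered, is at most one, and has variance at most $\eta_0$. For the first variable this uses $\xi X\ge-1/4$. If $T_j>h$ with $0<h<1$, the sample mean of one of the four exceeds $h\eta_0/2$. Bernstein's inequality gives
\[
\bP(T_j>h)\le4\exp\Big\{-\frac{n\eta_0h^2}{8(1+h/6)}\Big\}\le4e^{-n\eta h^2/10}.
\]
Hence $\E e^{n\eta T_j^2/20}\le1+\int_1^\infty4y^{-2}dy=5$. By Markov's inequality, $\sum_{\cM_0}e^{n\eta T_j^2/20}\le5m/\delta$ with probability at least $1-\delta$. On this event, for every $h<1$, at most $(5m/\delta)e^{-n\eta h^2/20}$ nulls have $T_j>h$. At most $N(R,h)$ members of $R$ have $T_j\le h$. Thus $\FDP(R)\le U_1(R)$ for all nonempty $R$.

\medskip\noindent\textbf{Step 2: The bound $U_2$.} If $C_0\ell\ge k^{1/6}$, then $U_2\equiv1$. Otherwise we work on the event of Lemma~\ref{l2}. If $\lambda_{\min}(M)<\theta^2/2$, then $\lambda_{\min}(\widehat M_1)<\theta^2$ and again $U_2\equiv1$.

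In the remaining case let $w^*=\E[\xi F]/\eta_0$. Since $|F|_2\le1$, we have $|w^*|_\infty\le\eta^{-1/2}$. By (\ref{orth}), $\E[\xi D]=\eta_0c_{w^*}$. Every null therefore satisfies $0=\E[\xi Y_j]=\eta_0\tau_j(w^*)+\E[\xi e_j]$. Because $|\xi|\le1$, we have $\|\E[\xi\mathbf e]\|\le\rho_R$, and so
\begin{equation}\label{bias}
\frac1{|R|}\sum_{j\in R\cap\cM_0}|\tau_j(w^*)|\le\frac{\rho_R}\eta.
\end{equation}
Round $w^*$ toward zero to obtain $w\in\cW$. This changes each $\tau_j$ by at most $C/k$. Use $1\le K(y)+|y|/3$ for the nulls and $K\ge0$ for the other features. Together with (\ref{four}), this gives
\[
\FDP(R)\le K_R(w,h)+\frac{\rho_R}{3\eta h}+\frac C{kh}\le\widehat K_R(w,h)+\frac{7\rho_R}{12\eta h}+\frac{Ce^{C\omega^2}\ell}{\sqrt k},
\]
where we used $\eta\le1/4$. By (\ref{low}), $\rho_R/h\le(2\widehat G_R)^{1/2}/h+C\omega\ell^{2/3}k^{-1/6}$. Since $7\sqrt2<12$, we obtain $\FDP(R)\le U_2(R)$ when $C_0$ is large enough.

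The claims about $\widehat R$ follow from $U(\widehat R)\le q-2\delta$ and $\FDP\le1$.
\end{proof}

On the event of Theorem~\ref{t1}, the definition of $\widehat R$ gives
\begin{equation}\label{opt}
\TP(\widehat R)\ge|\widehat R|\{1-U(\widehat R)\}\ge|R|\{1-U(R)\}\qquad\text{whenever }U(R)\le q-2\delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}]
We use a margin argument in the style of Koltchinskii and Panchenko (2002), with the features playing the role of observations. Put $h=xa$. Let $\phi$ be the $1/h$-Lipschitz function that equals one on $[-h,h]$, vanishes outside $[-2h,2h]$, and is linear in between.

Condition on $(X_i,Y_i^0)_{i\le n}$. This fixes $\mathcal U$ and the numbers $b_j(u)=n^{-1}\sum_iu_iY_{ij}^0$. For $u\in\mathcal U$ we have $n^{-1}\sum_iu_iY_{ij}=\alpha_j+b_j(u)$, and so
\[
N(\cM_1,h)\le\sup_{u\in\mathcal U}\sum_{j\in\cM_1}\phi\{\alpha_j+b_j(u)\}.
\]
For each $u$, every summand has mean at most $Q(2x)$. By Lemma~\ref{l1}(c) and the Cauchy--Schwarz inequality,
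\begin{align*}
\E N(\cM_1,h)&\le m_1Q(2x)+\frac2h\,\E\sup_{u\in\mathcal U}\frac1n\sum_iu_i\sum_{j\in\cM_1}\chi_jY_{ij}^0\\
&\le m_1Q(2x)+\frac2h\sqrt{\frac8\eta}\,\Big\{\frac1n\sum_i\sum_{j\in\cM_1}(Y_{ij}^0)^2\Big\}^{1/2}\le m_1Q(2x)+\frac{6\sqrt{m_1}}{h\sqrt\eta}.
\end{align*}
The final bound is trivial if $\mathcal U$ is empty. Thus $\E U(\cM_1)$ is at most the expression in braces in the theorem.

On the event of Theorem~\ref{t1} we have $\TP(\widehat R)/m_1\ge1-U(\cM_1)/(q-2\delta)$. Indeed, this follows from (\ref{opt}) if $U(\cM_1)\le q-2\delta$, and otherwise the right side is negative. Taking expectations proves the inequality. Under (\ref{cond}), the last two terms in braces vanish for fixed $x$ and $\delta$. Letting $x$ and $\delta$ tend to zero slowly completes the proof.
\end{proof}

\subsection{Asymptotic power analysis}

Throughout this section $\theta$ is small and fixed, and $o_p(\cdot)$ refers to $n\to\infty$.

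\begin{proof}[Proof of Theorem~\ref{t3}]
\textbf{Step 1: The design.} Let $L=(X,W^\top,1)^\top$, and let $\widetilde Y$ be the population residual of $Y^0$ on $L$. It is also the residual of $Y$ on $L$. The same holds for sample residuals, so $V$ is independent of $\alpha$. The vector $\widetilde Y/\sqrt m$ has bounded Euclidean norm. A second-moment calculation therefore gives $\|\widehat\Sigma-\Sigma\|_F/m=O_p(k^{-1/2})$. Assumption~\ref{a3} implies $\Lambda=o(m)$. Hence, with probability tending to one,
\begin{equation}\label{eig}
r=r_0\qquad\text{and}\qquad V^\top\Sigma V\succeq(\theta m/2)I.
\end{equation}
We work on this event. Write $F=JL+V^\top\widetilde Y/\sqrt m$. Since $|F|_2\le1$, the norm of $J$ is bounded by a constant that depends only on the law of $L$. For all $y$ and $z$,
\[
\E(y^\top L+z^\top F)^2\ge c|y+J^\top z|_2^2+\theta|z|_2^2/2\ge c'\theta(|y|_2^2+|z|_2^2),
\]
with $c,c'>0$ free of $\theta$. So $\lambda_{\min}(M)\ge2\theta^2$ for small $\theta$. Also $\ell=O(\log n)$. Thus Lemma~\ref{l2} applies for large $n$, and on its event $\lambda_{\min}(\widehat M_l)\ge\theta^2$ for $l=1,2$.

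\medskip\noindent\textbf{Step 2: The penalties vanish.} Split the spectrum as $\Sigma=\Gamma\Gamma^\top+\Omega$, where $\Gamma$ has $r_0$ columns, $\|\Gamma\|_{\rm op}^2\le m$ and $\|\Omega\|_{\rm op}\le\Lambda$. By (\ref{eig}), $V^\top\Gamma\Gamma^\top V\succeq(\theta m/4)I$ for large $n$. The matrix $P=\Gamma(V^\top\Gamma)^{-1}V^\top$, taken to be zero if $r_0=0$, satisfies $\|P\|_{\rm op}\le2/\sqrt\theta$ and $(I-P)\Gamma=0$. The vector $(e_j)_{j\le m}$ is the least squares residual of $\widetilde Y$ on $V^\top\widetilde Y$. Its covariance is therefore dominated by
\[
\cov\{(I-P)\widetilde Y\}=(I-P)\Omega(I-P)^\top.
\]
It follows that $\rho_R^2\le C\Lambda/|R|$.

For large $n$ the grid contains some $h\in[\theta a/2,\theta a]$. For this $h$, the number $\omega$ is bounded, $t/h\to0$, and $\rho_R/h\to0$ uniformly over $|R|\ge xm_1$. By (\ref{up}), $\widehat G_R^{1/2}/h\to0$. By (\ref{four}), on the event of Lemma~\ref{l2} and uniformly over these sets,
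\begin{equation}\label{tight}
U_2(R)\le\max_{w\in\cW}K_R(w,h)+o(1).
\end{equation}

\noindent\textbf{Step 3: No correction cancels many signals.} Put $F^0=V^\top Y^0/\sqrt m$ and $w_0=V^\top\alpha/\sqrt m$, so that $F=F^0+w_0X$. In the population regression of $Y_j^0$ on $(X,F^0,W,1)$, let $b_j$ and $g_j$ be the coefficients of $X$ and $F^0$. They are independent of $\alpha$, and
\[
\tau_j(w)=\alpha_j+b_j+g_j^\top(w-w_0).
\]
Given $V$, the points $(\alpha_j+b_j,g_j)$, $j\in\cM_1$, are independent. Each slab $\{(y,g):|y+g^\top z|\le\sqrt\theta\,a\}$ contains each point with probability at most $Q(\sqrt\theta)$. As $z$ ranges over $\mathbb R^{r_0}$, the slabs form a class of bounded Vapnik--Chervonenkis dimension. Since $m_1\to\infty$, symmetrization and Sauer's lemma give
\[
\sup_w\#\{j\in\cM_1:|\tau_j(w)|\le\sqrt\theta\,a\}\le m_1\{Q(\sqrt\theta)+o_p(1)\}.
\]
A signal outside the slab has $K(\tau_j(w)/h)\le4\theta$, and $K\le1$ for every feature. Hence, whenever $|R|\ge xm_1$,
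\[
\max_{w\in\cW}K_R(w,h)\le\FDP(R)+4\theta+Q(\sqrt\theta)/x+o_p(1).
\]
Combining this with (\ref{tight}) and Theorem~\ref{t1}, and letting $\theta\to0$, proves (i).

For (ii), it suffices to consider sets with $|R|\ge xm_1$. If $\FDP(R)\le q'$, then $|R|\le m_1/(1-q')$. Apply (i) with $x'=\min\{x(1-q'),(q-q')/2\}$. For small $\theta$ we get $U(R)\le q'+x'\le q-2\delta$. Then (\ref{opt}) gives $\TP(\widehat R)\ge\TP(R)-x'|R|\ge\TP(R)-xm_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Let $\Gamma_0$ have rows $\gamma_j^\top$, and let $\widetilde H$ be the residual of $H$ on $L$. Then $\Sigma=\Gamma_0\cov(\widetilde H)\Gamma_0^\top+\cov(\epsilon)$, so Assumption~\ref{a3} holds. We exhibit a candidate set that is close to $R^o$.

By (\ref{eig}), the square matrix $A=V^\top\Gamma_0/\sqrt m$ has singular values bounded away from zero. Moreover,
\[
F^0=AH+(\text{an affine function of }W)+V^\top\epsilon/\sqrt m.
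\]
On $I_3$ the last term has mean square at most $r_0\|\cov(\epsilon)\|_{\rm op}/m=o(1/n)$. The number $c_{w_0}^\top\check B_j$ is the coefficient of $X$ in the regression on $(X,F^0,W,1)$. Dropping the last term from $F^0$ turns it into the coefficient $\check\alpha_j^C$ of $X$ in the regression on $(X,Z,1)$ over $I_3$. The design is well conditioned with probability tending to one, and $|Y_j|\le1$. So this change moves the coefficient and the residual root mean square by $o_p(n^{-1/2})$, uniformly in $j$. Since $|w_0|_2\le1$, there is $w\in\cW$ with $|w-w_0|_\infty\le1/k$. We conclude that
\[
\max_j\sqrt n\,|c_w^\top\check B_j-\check\alpha_j^C|=o_p(1),\qquad\max_j\bP(|\check s_j-\sigma_j|>y)\to0\quad\text{for each }y>0.
\]
Let $R^*=R(w,t_1',t_2')$, where $t_l'$ is the grid point nearest to $t_l/\sqrt n$.

In the rest of the proof, $C$ depends on the model but not on $\theta$. Each of $\check\alpha_j^C$, $\hat\alpha_j^C$, $\check\alpha_j^M$ and $\hat\alpha_j^M$ equals its population value, plus a mean of bounded centered i.i.d.\ terms, plus a remainder that is $O_p(1/n)$ with bounds free of $j$. The means over $I_3$ and over all samples differ in mean square by at most $C\theta/n$. Hence, for $y>0$ and uniformly in $j$,
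\[
\bP(\sqrt n\,|\check\alpha_j^C-\hat\alpha_j^C|>y)\le C\theta/y^2+o(1).
\]
Given $\alpha$ and $(X_i,Z_i)_{i\le n}$, the statistic $\sqrt n\,\hat\alpha_j^C$ is a constant plus a weighted sum of the bounded variables $\epsilon_{ij}$. With probability tending to one, the weights are $O(n^{-1/2})$ and the variance is bounded below. By the Berry--Esseen theorem, $\sqrt n\,|\hat\alpha_j^C|$ lies within $2y$ of $t_2\sigma_j$ with probability at most $Cy+o(1)$. Both estimates also hold for the marginal statistic. Taking $y=\theta^{1/3}$ and summing over $j$ gives
\[
\E|R^*\,\triangle\,R^o|\le\{C\theta^{1/3}+o(1)\}m.
\]
There is nothing to prove if $|R^o|\le xm_1$. Otherwise Markov's inequality shows that, asymptotically, $\FDP(R^*)\le(q+q')/2$ and $\TP(R^*)\ge\TP(R^o)-xm_1/2$. Theorem~\ref{t3}(ii) completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{t4}]
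\textbf{Step 1: Positivity survives conditioning on $Y_S$.} Given $Z$, let $\pi$ be the law of $X$, let $p_x$ be the density of $Y_S$ when $X=x$, and let $\bar p=\int p_x\,d\pi(x)$. A shift by $u$ satisfies $\int\{\sqrt{p(y-u)}-\sqrt{p(y)}\}^2dy\le\mathcal Iu^2/4$. Hence, for $x,x'\in[0,1]$,
\[
\int\sqrt{p_xp_{x'}}\ge\prod_{j\in S}(1-\mathcal I\alpha_j^2/8)\ge\exp\Big(-\frac{\mathcal I}4\sum_{j\in S}\alpha_j^2\Big).
\]
The Cauchy--Schwarz inequality gives $\int p_xp_{x'}/\bar p\ge(\int\sqrt{p_xp_{x'}})^2$. Therefore
\[
\E[\var(X\mid Z,Y_S)]=\frac12\,\E\iint(x-x')^2\Big(\int\frac{p_xp_{x'}}{\bar p}\Big)d\pi(x)\,d\pi(x')\ge\eta_0\exp\Big(-\frac{\mathcal I}2\sum_{j\in S}\alpha_j^2\Big)>\eta.
\]

\noindent\textbf{Step 2: Hiding $Y_S$ in $Z$.} This step follows the idea of Shah and Peters (2020). Choose a measurable map $\Psi$ such that $\Psi(z,\nu)$ has the law of $Y_S$ given $Z=z$ when $\nu$ is uniform on $[0,1]$. Partition the range of $Z$ into $J$ cells of equal probability, and attach an independent uniform variable $\nu_c$ to each cell $c$. Given these variables, define a law $P_\nu$ as follows. Draw $Z$ as in the model, set $Y_S=\Psi(Z,\nu_{c(Z)})$, where $c(Z)$ is the cell of $Z$, and draw $(X,Y_{S^c})$ from its conditional law given $(Z,Y_S)$ in the model.

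Under $P_\nu$, the vector $Y_S$ is a function of $Z$, so $H_{0,j}$ holds for all $j\in S$. The value of $\E[\var(X\mid Z)]$ under $P_\nu$ is an average of $J$ independent bounded variables, and its mean is the quantity in Step 1. Thus $P_\nu$ satisfies Assumption~\ref{a1} with probability tending to one as $J\to\infty$. The test therefore rejects with probability at most $q+o(1)$ under the mixture of the laws $P_\nu^{\otimes n}$.

This mixture agrees with the law of $n$ samples from the model on the event that $Z_1,\dots,Z_n$ lie in different cells. That event has probability at least $1-n^2/J$. Letting $J\to\infty$ proves the theorem.
\end{proof}

\end{document}
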